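# Comparing Sparse Contextual Recursive Cascade Correlation Architectures Is Undecidable at Outdegree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one recursive architecture can compute every transduction that another one can, when transition and output functions are free. For sparsely connected Contextual Recursive Cascade Correlation (CRCC) architectures on positional acyclic graphs, with outdegree bound two and indegree bound at least two, we prove that this is undecidable. It remains so when the architectures differ by one connection and all their context windows coincide. The question is decidable for causal cascades, and for contextual transductions of sparse CRCC when both degree bounds are at least five. Whether an architecture can recover one fixed piece of local information is undecidable in two further settings: cascades with one anticausal unit and one output unit, for all degree bounds at least two, and message passing with open and closed neighbourhoods on directed graphs with typed edges.

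## 1 Introduction

Recursive neural networks process a structure by computing a state at each vertex from the states of its children [4, 13]. Contextual models also let information travel in the opposite direction. Examples are bidirectional networks for sequences [1] and *Contextual Recursive Cascade Correlation* (CRCC) for directed positional acyclic graphs. CRCC computes transductions that the causal Recursive Cascade Correlation model (RCC) cannot [9]. With multiplicative neurons, it is a universal approximator on a large class of such graphs [6].

Each new model raises the question of how it compares with the existing ones. Micheli, Sona and Sperduti [8] approached it through the *context window*, the set of state variables on which a given state variable depends. They computed the windows of RCC and CRCC, independently of any neural realization, and proposed to compare other recursive models in the same way. For graph networks, colour refinement [14] and homomorphism counts [15] now play a similar role. For equivariant networks on a fixed input space, there is an explicit formula for the inputs that an architecture cannot separate [11].

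The purpose of this paper is to show that no algorithm can carry out such comparisons in general. Our main result, Theorem 2, concerns CRCC with some connections removed, on graphs with outdegree bound two and indegree bound at least two. It is undecidable whether one more connection increases the power of such an architecture, even when it changes no context window. The result also holds for fitting finite training sets with one tanh neuron per hidden unit and a multilayer output network.

We also examine the limits of the phenomenon. Comparison is decidable for sparse RCC, and for contextual transductions of sparse CRCC when both degree bounds are at least five (Theorem 1). If one unit may recur towards the parents and the output reads a single unit, undecidability holds for all degree bounds at least two, even for a fixed local target (Theorem 3). An analogous result holds without positions, for message passing over open and closed neighbourhoods with arbitrarily many edge types and layers (Theorem 4).

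Earlier undecidability results for recurrent and graph networks, such as [2, 3], concern networks with *given weights*. Here only the wiring is given. The closest result we know is the undecidability of determinacy for regular path queries, due to Głuch, Marcinkowski and Ostropolski-Nalewaja [5]. Their views return pairs of identified vertices. A network sees only labels, and it sees every prefix of each walk that it follows, so different reductions are needed. In Section 4.4 we borrow their idea of listing forbidden patterns among the views.

## 2 Structured Domains

We use the domain of [8], with positions numbered from zero. A DPAG $\mathcal D$ is a finite directed acyclic graph with a *supersource* $s$, from which every vertex is reachable. The edges leaving a vertex have distinct positions in $\{0,\dots,out-1\}$, and those entering it have distinct positions in $\{0,\dots,in-1\}$. Positions may be vacant. Each vertex $v$ has a real vector label $l(v)$, and $0,1$ denote two distinct labels.

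The *child letter* $c_i$ moves to the child in position $i$, and the *parent letter* $p_j$ moves to the parent in position $j$. In regular expressions, $c$ and $p$ denote the sets of all child letters and all parent letters. The vertex reached from $v$ by a word $w$ is $v\cdot w$. If a position on the way is vacant, then $w$ is *undefined* at $v$, and we set $v\cdot w=nil$ and $l(nil)=\bot$.

Two facts will be used repeatedly. The supersource is the only vertex without parents. Every step can be undone by some letter of the opposite kind, although the step does not reveal which one.

Two pointed DPAGs $(\mathcal D,v)$ and $(\mathcal D',v')$ *agree* on a word $w$ if $l(v\cdot w)=l(v'\cdot w)$. They agree on a language if they agree on all its words. We write $\mathrm{Pref}(L)$ for the set of prefixes of words of $L$. A *factor* of a word is a contiguous subword.

## 3 Recursive Models

An *architecture* consists of units $1,\dots,m$, a nonempty set $O$ of output units, and *connections* $(k,a,j)$, where $a$ is a letter and $j\le k$. Its equations are

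$$x_k(v)=\tau_k\big(l(v),[x_j(v\cdot a)]_{(k,a,j)}\big),\qquad y(v)=g\big(l(v),[x_k(v)]_{k\in O}\big),\tag{1}$$

where states are real numbers and $x_j(nil)=0$ is the null state. The *self-connections* $(k,a,k)$ of a unit either all use child letters or all use parent letters. A unit with self-connections of the second kind is *anticausal*. Thus eqs. (1) can be evaluated one unit at a time.

A *sparse CRCC* is an architecture without anticausal units. A *sparse RCC* uses no parent letter at all. The readout is *complete* if $O$ contains every unit. The models of [8] have complete readout and all the permitted connections. The *context window* $\mathcal C(x_k(v))$ is the set of state variables, including the null state, reached from $x_k(v)$ by one or more dependencies in eqs. (1).

A *contextual transduction* is a real function of $(\mathcal D,v)$, and a *supersource transduction* is a real function of $\mathcal D$. An architecture computes it if it equals $y(v)$, respectively $y(s)$, for some functions $\tau_k,g$. As in [8], these functions are unrestricted. For either kind of transduction, $A\preceq B$ means that $B$ computes everything that $A$ computes.

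## 4 Formal Comparison of Computational Power

We first characterize the transductions of an architecture and settle the decidable cases. We then encode counter machines and derive the undecidability results.

### 4.1 Context Languages

**Definition 1 (Context Language).** *Let $L_k$ be the set of words $a_1\cdots a_n$, $n\ge0$, spelled by sequences of connections $(k,a_1,k_1),(k_1,a_2,k_2),\dots$ The context language of $A$ is $L(A)=\bigcup_{k\in O}L_k$.*

This language is regular and closed under prefixes.

**Lemma 1.** *(i) $A$ computes a transduction if and only if the transduction takes equal values on inputs that agree on $L(A)$.*

*(ii) On a finite set of inputs, the same holds when $g$ and the $\tau_k$ are tanh networks with one hidden layer. If no unit has more than one self-connection, each $\tau_k$ can be a single tanh neuron.*

*Proof.* (i) Agreement on $L_k$ implies $x_k(v)=x_k(v')$, by induction on the order of evaluation. Indeed the labels are equal, and for each connection $(k,a,j)$ the vertices $v\cdot a$ and $v'\cdot a$ are both $nil$ or agree on $L_j$.

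Conversely, choose each $\tau_k$ injective and nowhere zero. Equal states then have equal arguments. By induction on word length, $x_k(v)=x_k(v')$ implies agreement on $L_k$. Hence a suitable $g$ exists.

(ii) Only finitely many arguments occur, and tanh networks with one hidden layer interpolate arbitrary values on a finite set [12].

For the last claim, choose the units in order. Take an affine function $b(v)$ of the label and of the arguments coming from earlier units, nonzero and injective on the tuples that occur. Put $x_k(v)=\tanh(b(v)+\omega x_k(v\cdot a))$, omitting the last term if there is no self-connection $(k,a,k)$. For small $\omega\ne0$ the states are nonzero, and equal states force equal values of $b$. They then force equal values of $x_k(v\cdot a)$ too. So the argument of (i) applies. □

A failure of $A\preceq B$ is therefore witnessed by two inputs. For the implementations in (ii), $A\preceq B$ says exactly that $B$ fits every finite training set that $A$ fits.

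**Theorem 1.** *In the following cases $A\preceq B$ is equivalent to $L(A)\subseteq L(B)$, and is therefore decidable:*

*(a) $A,B$ are sparse RCC, for either kind of transduction;*

*(b) $A,B$ are sparse CRCC and $in,out\ge5$, for contextual transductions.*

*Proof.* Inclusion suffices by Lemma 1. Conversely, let $w=a_1\cdots a_n\in L(A)\setminus L(B)$. No word of $L(B)$ has $w$ as a prefix. In case (a), take the path that spells $w$ and give its last vertex either of two labels. The two inputs agree on $L(B)$ but not on $w$.

In case (b), introduce types $(k,e)$ for $0\le k\le n$ and $e\in\{0,1\}$. Type $(n,1)$ has label $1$, and all other types have label $0$. For $1\le k\le n$, choose letters $b_{k,0},b_{k,1}$ of the same kind as $a_k$ and letters $d_{k,0},d_{k,1}$ of the opposite kind. Prescribe

$$(k-1,e)\xrightarrow{a_k}(k,e),\qquad (k-1,e)\xrightarrow{b_{k,f}}(k,f),\qquad (k,e)\xrightarrow{d_{k,f}}(k-1,f).$$

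At most five letters leave each level $k$, so they can be chosen distinct. If none of them is a parent letter, give $(k,0)$ and $(k,1)$ a common $p_0$-parent type, which has them as its $c_0$- and $c_1$-children. Above it put an infinite chain of new types, linked by $p_0$ and $c_0$.

Every type now has a parent, and every arrow has a reverse arrow of the opposite kind. Unfold the table from $(0,e)$ into an oriented tree: create each missing neighbour, and use a reverse arrow to position the new edge at that neighbour. Types have integer heights, bounded below, that decrease along child letters. So for each $m$ only finitely many vertices are reached by words with at most $m$ parent letters.

Keep these vertices, where $m$ is the larger of the two numbers of units. Attach the kept vertices that lack a kept parent below a new binary tree with root $s$. Words of $L(A)\cup L(B)$ contain fewer than $m$ parent letters, so they are unaffected.

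For $e=0$ and $e=1$, walks from the two starting vertices see label $0$ along the proper prefixes of $w$. At the first letter that departs from $w$, they reach the same type or are both undefined. So the two inputs agree on $L(B)$ but not on $w$. □

We will build architectures from regular expressions. Suppose units for $\mathrm{Pref}(P)$ and $\mathrm{Pref}(Q)$ are available, and let $F$ be a set of letters of one kind.

- A unit without connections has language $\{\varepsilon\}$.
- The unit for $\mathrm{Pref}(FP)$ reads the unit of $P$ through each letter of $F$.
- The unit for $\mathrm{Pref}(P\cup Q)$ reads everything that the units of $P$ and $Q$ read.
- The unit for $\mathrm{Pref}(F^*P)$ reads itself through $F$, and also everything that the unit of $P$ reads.

Only a star over parent letters creates an anticausal unit.

### 4.2 Counter Machines as Bit Flips

A *two-counter machine* is deterministic and starts with both counters at zero. An instruction increments a counter, or tests a counter and decrements it if it is nonzero, or halts. We assume that the first instruction is a test. Halting is undecidable [10]. So is boundedness of the counters along the run, since simulation decides halting for bounded runs.

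A *pattern* is a product of terms $0$, $1$, $0^*$ and $?$. A *move* is a word $u\,?\,u'$ with $u,u'$ binary, and its *ends* are $u0u'$ and $u1u'$. Given a set of moves, two words are *connected* if a possibly empty chain of moves joins them.

**Lemma 2.** *From a two-counter machine one can compute sets $I,H,E$ of binary words and a set $M$ of moves, each a finite union of patterns, with the following properties. Let $W$ consist of $I\cup H\cup E$ and the ends of all moves, and let $\psi=1^70$.*

*(a) Every word of $W$ starts with $\psi$ and has at most six further $1$s. No word of $W$ is a proper factor of another. In each move, $?$ comes after $\psi$ and is not the last symbol.*

*(b) $I=u_00Y$ for a word $u_0$ and a pattern $Y$ ending in $1$, and $u_0\,?\,Y$ is a pattern of $M$.*

*(c) The machine halts if and only if some word of $I$ is connected to a word of $H$.*

*(d) The run is unbounded if and only if every word of $I$ is connected to a word of $E$.*

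*Proof.* Add a reserve $z\ge0$ to the counters $a,b$. An increment takes one from the reserve and a decrement returns one. An increment is blocked when $z=0$.

Use a control field with one bit for each state $q$, and two bits $\rho',\rho''$ for each branch $\rho$ of an instruction. Let $\langle S\rangle$ be the field in which exactly the bits of $S$ are set. A configuration is written

$$\psi\,\langle q\rangle\,T,\qquad T=0^{a+1}\,1\,0^{z+1}\,1\,0^{b+1}\,1.$$

Let $I$ contain the initial configurations, with any $z$. Let $H$ contain the halting configurations and $E$ the blocked ones.

A counter update shifts one of the first two $1$s of $T$ by one place. This takes two flips $T,T',T''$, namely $10,11,01$ or the reverse. Represent a step along the branch $\rho$ from $q$ to $q'$ by the following chain, with $\psi$ omitted:

$$\langle q\rangle T,\ \langle q,\rho'\rangle T,\ \langle\rho'\rangle T,\ \langle\rho'\rangle T',\ \langle\rho',\rho''\rangle T',\ \langle\rho''\rangle T',\ \langle\rho''\rangle T'',\ \langle\rho'',q'\rangle T'',\ \langle q'\rangle T''.$$

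For a zero branch we have $T=T'=T''$, and repetitions are dropped. Consecutive words differ in one bit. Each link, taken over all admissible $a,z,b$, is a pattern, and these patterns form $M$.

An inner word of a chain determines $\rho$ and $T$, so it lies on no other chain. Hence two configurations are connected exactly when they are connected by undirected machine steps. Each configuration has at most one successor. It is therefore connected to a configuration without successor exactly when its run reaches it. The run from an initial configuration with reserve $z$ follows the original run until $a+b$ would exceed $z$. This proves (c) and (d).

In (a), only the claim on factors needs an argument. The factor $1^7$ occurs only at the start of a word of $W$. Moreover, each word ends at the first letter of the third run of $1$s after the control field. So an occurrence of one word in another is the whole word.

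For (b), the first link from an initial configuration sets a fixed control bit. We list the restriction of this link to $I$ as a separate pattern. □

### 4.3 Sparse CRCC at Outdegree Two

In this subsection $out=2$, and we identify the bits $0,1$ with the letters $c_0,c_1$. The next lemma shows how one parent letter enforces a move.

**Lemma 3.** *Let $u,u'$ be binary words, and let two pointed DPAGs agree on $\mathrm{Pref}(u\,c\,p\,c\,u')$. Then they agree on $u0u'$ if and only if they agree on $u1u'$.*

*Proof.* Write $f(w)$ and $f'(w)$ for the labels reached by $w$ in the two inputs. Suppose $f(uau')\ne f'(uau')$ for a bit $a$. Then $ua$ is defined in one input, hence in both.

Choose $j$ so that $p_j$ undoes the step $a$ in the first input. The word $uap_j$ is defined in the second input too. Choose $i$ so that $c_i$ undoes this step $p_j$ in the second input. Then

$$f(uiu')=f(uap_jiu')=f'(uap_jiu')=f'(uau')\ne f(uau').$$

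So $i=1-a$ and $f(uiu')=f'(uau')$. Exchanging the two inputs gives $f'(uiu')=f(uau')$. Thus they disagree on $uiu'$ as well. □

We can now prove the main result.

**Theorem 2.** *Fix $out=2$ and any $in\ge2$. Given a sparse CRCC $B$ with complete readout, and a sparse CRCC $A$ obtained by adding one connection to $B$, it is undecidable whether $A\preceq B$. This holds for both kinds of transduction, even under all of the following restrictions:*

1. *every context window $\mathcal C(x_k(v))$ is the same in $A$ and $B$, on every DPAG;*
2. *every word of $L(A)$ contains at most one parent letter;*
3. *every unit has at most one self-connection.*

*Proof.* Apply Lemma 2 and take the following products:

- $U\,c\,p\,c\,V$, for each pattern $U\,?\,V$ of $M$;
- each pattern of $E$;
- $I$ without its first letter, and $I$ without its last letter.

For each product, build a separate chain of units, one for each suffix, as in Section 4.1. This is $B$. Since the readout is complete, $L(B)$ consists of all factors of words of these products.

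In the chain for $u_0\,c\,p\,c\,Y$, let $n$ be the unit of $c\,p\,c\,Y$ and $k$ the unit of $Y$. Obtain $A$ by adding $(n,c_0,k)$. The words that use this connection are factors of words of $I$, and they include $I$. The proper factors are already in $L(B)$. Hence

$$L(A)=L(B)\cup I.\tag{2}$$

Restrictions 2 and 3 hold by construction. For restriction 1, we check that $x_k(v\cdot c_0)$ already belongs to $\mathcal C(x_n(v))$ in $B$. If $v\cdot c_0=nil$, unit $n$ reads the null state. Otherwise $v\cdot c_0p_jc_0=v\cdot c_0$ for some $j$. The new dependency thus lies in the transitive closure of the old ones, and no window changes.

It remains to show that $A\preceq B$ exactly when the run is unbounded.

*Unbounded run.* Two inputs that agree on $L(B)$ agree on $E$. By Lemma 3, agreement propagates along moves. By Lemma 2(d), they agree on $I$. So $A\preceq B$ for both kinds of transduction, by (2) and Lemma 1.

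*Bounded run.* Some word of $I$ has a connected component $K$ disjoint from $E$. All words of $K$ have the same length $N$. For $e\in\{0,1\}$, let $\lambda_e(u)=1$ if $u\in K$ and the number of $1$s in $u$ has parity $e$. Let $\lambda_e(u)=0$ otherwise. Every move $u\,?\,u'$ satisfies

$$\lambda_e(u0u')=\lambda_{1-e}(u1u').\tag{3}$$

Build $\mathcal D_e$ from the complete binary tree of depth $N$, whose vertex $u$ has label $\lambda_e(u)$. For every vertex $ua$ such that $u$ starts with $\psi$, do the following.

- Put its tree parent $u$ in parent position $e$.
- Give it a new parent $z_{ua}$ in position $1-e$, and make $ua$ the child of $z_{ua}$ in position $1-a$.
- In child position $a$ of $z_{ua}$, put a fresh copy of the original subtree rooted at $ua$, labelled by $\lambda_{1-e}$.

Finally, hang from the leaf $1^N$ a binary tree whose leaves are the vertices $z_{ua}$. All unspecified labels and parent positions are $0$. No $z_{ua}$ has a descendant in $1^*$, so the graph is acyclic. The root of the original tree is a supersource, and all indegrees and outdegrees are at most two.

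The supersources of $\mathcal D_0$ and $\mathcal D_1$ disagree on the chosen word of $I$. We check that they agree on each $w\in L(B)$. No such word descends into the tree hung from $1^N$, because no factor of a word of $W$ starts with $1^8$.

Suppose $w$ has no parent letter. Then it is a word of $E$ or a proper factor of a word of $W$, so $w\notin K$. It reaches label $0$ in both graphs if $|w|\le N$, and is undefined in both otherwise.

If $w$ starts with a parent letter, it is undefined in both graphs. If it ends with one, it is undefined in both or reaches label $0$ in both, since the occupied parent positions do not depend on $e$.

Otherwise $w=uap_jiu'$. Whether $w$ is defined does not depend on $e$. When defined, it ends at a vertex named $u0u'$ or $u1u'$, or at a copy of one. If $w$ is a proper factor of a word of its product, both names are proper factors of words of $W$, and the label is $0$. If not, $u\,?\,u'$ is a move, and the label reached in $\mathcal D_e$ is

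$$\begin{cases}\lambda_e(uiu')&\text{if } j=e,\\ \lambda_{1-e}(uiu')&\text{if } j=1-e,\ i=a,\\ \lambda_e(uau')&\text{if } j=1-e,\ i\ne a.\end{cases}$$

By (3), this equals $\lambda_j(uiu')$ in all three cases, independently of $e$. Thus $A\not\preceq B$, for both kinds of transduction. □

By restriction 3 and Lemma 1(ii), the theorem also applies to finite training sets when each hidden unit is one tanh neuron and $g$ is a tanh network with one hidden layer.

**Corollary 1.** *For the pairs of Theorem 2 with $A\not\preceq B$, no computable function of $A,B$ bounds the size of the smallest pair of inputs that $A$ separates and $B$ does not.*

*Proof.* Only equalities between labels matter, so there are finitely many pairs to test below a given size. Agreement of two given inputs on a regular language is decidable by a product automaton. A computable bound would therefore decide $A\preceq B$. □

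### 4.4 Arbitrary Degrees and a Fixed Target

Lemma 3 relies on $out=2$. With one anticausal unit a different mechanism is available: the same paths can be counted from their two ends. Fix any $in,out\ge2$ and the word

$$w_*=c_0\,p_1\,p_0\,p_0\,c_1.$$

From a machine we build an architecture $B$ that computes $l(s\cdot w_*)$ exactly when the machine does not halt.

With the sets of Lemma 2, define four languages indexed by *headers* $h=h_1h_2$:

$$X_{00}=0^*I,\qquad X_{01}=0^*H,\qquad X_{10}=X_{11}=0^*M.$$

By Lemma 2(a), $0^*W$ is prefix-free, and hence so is each $X_h$. Take disjoint deterministic automata for the $X_h$ in which every state lies on an accepting run.

A *tile* is a transition together with a spare bit. It carries the symbol of its transition, and it is *final* if it enters an accepting state. Let $\Theta_h$ be the set of tiles leaving the initial state for $X_h$, and $\Theta_\theta$ the set of tiles leaving the state entered by $\theta$. Number the tiles $1,\dots,r-5$ and give them codes of length $r$:

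$$\kappa(\theta)=p_1p_1\,p_0^{\theta+1}\,p_1\,p_0^{\,r-4-\theta}.$$

For a set $\Theta$ of tiles, let $F(\Theta)$ contain the following words:

- **(F1)** each nonempty word of at most $r$ parent letters that is not a prefix of a code of $\Theta$;
- **(F2)** $uc_1$, for each nonempty proper prefix $u$ of a code of $\Theta$;
- **(F3)** $\kappa(\theta)c_i$, for each $\theta\in\Theta$ whose symbol does not allow $i$. A bit allows only itself, and $?$ allows $0$ and $1$.

Put $\gamma_h=c_0p_1p_{h_1}p_{h_2}$, so that $w_*=\gamma_{00}c_1$. The set of *defects* is $\Delta=\Delta_1\cup c_0p^*\Delta_2$. Here $\Delta_1$ is the union of

$$c_i\ (i\ge2),\quad c_0p_jp\ (j\ne1),\quad c_0p_1c_i\ (i\ne1),\quad \gamma_{10}c_1,\quad \gamma_{11}c_i\ (i\ne1),\quad \gamma_hF(\Theta_h)\ (\text{all }h),$$

and $\Delta_2$ is the union of

$$p_j\ (j\ge2),\qquad \kappa(\theta)F(\Theta_\theta)\ (\theta\text{ not final}).$$

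Both sets are finite. Section 4.1 therefore gives an architecture $B$, with one output unit and one anticausal unit, such that

$$L(B)=\mathrm{Pref}\big(c^*c_1pp\ \cup\ \Delta\,(\varepsilon\cup p)\,c^*p\,(p\cup w_*)\big).\tag{4}$$

In particular, $L(B)$ contains $c^*$ and $c_0p^*$.

**Lemma 4.** *If the machine does not halt, two supersources that agree on $L(B)$ agree on $w_*$.*

*Proof.* If $\gamma_{00}$ is undefined in one graph, it is undefined in both, and so is $w_*$. If it leads to the supersource in one graph, it does so in both, since $\gamma_{00}p\subseteq L(B)$. Then $s\cdot w_*=s\cdot c_1$ in both. We exclude these two cases and put $t=s\cdot c_0$.

*Removing defects.* Suppose a defect $d$ is defined at $s$ in one graph. It ends at a vertex from which $t$ is reachable, or at a child of such a vertex. So $s\cdot du=s$ for some $u\in(\varepsilon\cup p)c^*p$. By agreement on $du$ and $dup$, the word $du$ returns to the supersource in the other graph too. Agreement on $duw_*$ then gives the claim. We may therefore assume that no defect is defined in either graph.

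*Routes.* A *route* is a directed path from $s$ to $t$ with at least two edges. Its *down-word* lists its child letters from $s$, and its *up-word* lists its parent letters from $t$. Either word determines the route. A route exists, since $\gamma_{00}$ is defined.

By the first three kinds of defect in $\Delta_1$, the children of $s$ occupy exactly positions $0$ and $1$. Moreover, every down-word lies in $c_1c^*c_1$ and every up-word starts with $p_1$.

The down-words are exactly the words $u\in c_1c^*c_1$ such that $s\cdot u$ has a parentless parent. Indeed such a vertex is a child of $s$ and a proper descendant of $s\cdot c_1$, so it is $t$. The up-words are exactly the words $\beta\in ppp^*$ such that $t\cdot\beta$ is parentless. By (4), the two graphs have the same down-words and the same up-words, although they may pair them differently.

*Counted routes.* Number the edges of a route from $t$ upwards. Its *sample* lists the child positions of the edges $3+r,\,3+2r,\dots$ Let $K$ be the set of words $0^nu$ with $n\ge0$ and $u$ connected to a word of $I$. A route is *counted* if its sample has a prefix in $K$. This depends only on the down-word. We show that it can also be read from the up-word.

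Routes with at most three edges are not counted. Any longer up-word starts with $p_1p_{h_1}p_{h_2}$ for a header $h$. By (F1), it continues with the codes of a run of the automaton for $X_h$, until a final tile is completed or the word ends. By (F2), it cannot end inside one of these codes, because $s$ has a $c_1$-child. By (F3), the corresponding digits of the sample are allowed by the symbols of the tiles.

If no final tile is reached, the sample is a proper prefix of a word of $0^*W$. By prefix-freeness, the route is not counted. If a final tile is reached, the tiles spell a word of $X_h$, and there are three cases.

- For $h=00$, the route is counted.
- For $h=01$, it is not counted, by Lemma 2(c) and prefix-freeness.
- For $h=10$ or $11$, it is counted exactly when the ends of the spelled move lie in $K$. Either both do or neither does.

So the number $n_h$ of counted routes with header $h$ is the same in both graphs, and $n_{01}=0$.

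Moreover $n_{00}\ge1$. Since $s\cdot\gamma_{00}\ne s$, there is a route with header $00$ and more than three edges. Its tiles carry only bits. If it reached no final tile, it would arrive at $s$ at the end of a code. Then (F3) would allow $s$ only one child, a contradiction.

*Double counting.* For a label $\lambda$, let $S_\lambda$ be the number of counted routes whose third edge leaves a vertex with a $c_1$-child labelled $\lambda$. This number is determined by the down-words and the labels reached by $c^*$, so it is the same in both graphs.

For a route with header $h$, the vertex in question is $s\cdot\gamma_h$. The vertex $s\cdot\gamma_{10}$ has no $c_1$-child. The vertex $s\cdot\gamma_{11}$, if it exists, has $c_1$-child $t\cdot p_1p_1$. Hence

$$S_\lambda=n_{00}\,\mathbf 1[l(s\cdot w_*)=\lambda]+n_{11}\,\mathbf 1[l(s\cdot c_0p_1p_1)=\lambda].$$

The counts and the second indicator are the same in both graphs. As $n_{00}\ge1$, so is the first indicator, for every $\lambda$. □

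**Lemma 5.** *If the machine halts, there are two supersources that agree on $L(B)$ but not on $w_*$.*

*Proof.* By Lemma 2(c), there are words $C_0,\dots,C_J$, $J\ge1$, with $C_0\in0^*I$ and $C_J\in0^*H$, and moves $\mu_k\in0^*M$ with ends $C_{k-1},C_k$. Pad them so that they all have length $\ell$ and start with $0^n$, where $2^n\ge J$. For $e\in\{0,1\}$, take the following $2J+2$ *records*.

| Header | Spelled word | Flag | Index |
|---|---|---|---|
| $00$ | $C_0$ | $e$ | $0$ |
| $01$ | $C_J$ | $1-e$ | $J$ |
| $1b$, for $b\in\{0,1\}$ and $1\le k\le J$ | $\mu_k$ | $b$ | $k$ if $b=e$, otherwise $k-1$ |

For either $e$, each pair (flag, index) in $\{0,1\}\times\{0,\dots,J\}$ occurs exactly once.

For each record, take the accepting run on its spelled word. In the third row, write $k-1$ in binary in the spare bits of the first $n$ tiles. Set all other spare bits to zero. This gives distinct words

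$$\beta=p_1p_{h_1}p_{h_2}\,\kappa(\theta_1)\cdots\kappa(\theta_\ell),$$

which do not depend on $e$.

*The graphs.* The lower part of $\mathcal D_e$ has one vertex for each prefix of these words. The empty prefix is $t$, and $up_j$ is the parent of $u$ in position $j$. The single edge leaving a prefix of length $d\ge1$ has the following child position:

- $1$, if $d=1$;
- the flag of the record, if $d=3$;
- the $i$-th bit of $C_k$, where $k$ is the index of the record, if $d=3+ir$ with $i\ge1$;
- $0$, otherwise.

This is consistent on shared prefixes. Records with the same header have the same flag, and they diverge within the first $n$ codes, where all the bits are $0$.

The upper part is a fixed complete binary tree with at least $2J+2$ leaves, whose root is the $c_1$-child of $s$. Reserve one leaf for each pair (flag, index), independently of $e$. Its $c_0$-child is the vertex $\beta$ of the record with that pair. Finally, make $t$ the $c_0$-child of $s$. All these edges have parent position $0$, and all labels in the graph are $0$.

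This is a DPAG with degrees at most two. The word $w_*$ is defined at $s$ exactly when $e=1$.

*No defect is defined.* A walk from $t$ along parent letters is $p_0$ or a prefix of a word in some $\beta p_0^*$. In such words, the factor $p_1p_1p_0p_0$ occurs only at the start of one of the displayed codes. So every occurrence of a code is a displayed one. The codes follow runs, inner vertices of a code have only a $c_0$-child, and the assigned bits are allowed by the tiles. This excludes (F1)–(F3). The other defects are excluded directly by the chosen positions.

Every proper prefix of a defect lies in $\mathrm{Pref}(c_0p^*)$. By (4), it remains to check that the same words of $c_0p^*$ and of $\mathrm{Pref}(c^*c_1pp)$ are defined in both graphs.

*Agreement.* For $c_0p^*$ this holds because the words $\beta$ and the depth of the upper tree do not depend on $e$. For $c^*$ it holds because the path below a reserved leaf spells a word determined by its flag and index.

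Finally, consider one or two parent letters after a defined word of $c^*c_1$. If that word ends in the upper tree, the two graphs behave identically. Otherwise it ends at a prefix of length $0$, $2$ or $2+ir$ with $i\ge1$, and its length determines which. The defined continuations are:

- at length $0$: $p_0,\ p_1,\ p_1p_0,\ p_1p_1$;
- at length $2$: $p_0,\ p_1,\ p_0p_1,\ p_1p_1$;
- at length $2+ir$: $p_0$, together with $p_0p_1$ if $i<\ell$ and $p_0p_0$ if $i=\ell$.

None of these depends on $e$. □

Together with Lemma 1, the last two lemmas prove the following.

**Theorem 3.** *Fix any $in,out\ge2$. Given an architecture with one anticausal unit and one output unit, it is undecidable whether it computes the supersource transduction $\mathcal D\mapsto l(s\cdot c_0p_1p_0p_0c_1)$. This holds even when its context language contains $c^*$, so that its dependencies reach every vertex.*

### 4.5 Unordered Neighbourhoods

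For comparison, we now drop positions and acyclicity. Inputs are pointed finite directed graphs, with loops allowed. Vertices are labelled, and edges have types in a finite set $\Sigma$ containing a distinguished type $\#$.

A *message-passing architecture* has finitely many units, one of them the output. Its connections are $(k,a,j)$ and $(k,\hat a,j)$ with $a\in\Sigma$, and no order is imposed on the units. Initial states are functions of the label. In each layer, $x_k(v)$ is updated by an arbitrary function, which may depend on the layer, of $l(v)$ and one multiset per connection. For $(k,a,j)$ this is the multiset of states $x_j$ at the $a$-successors of $v$. For $(k,\hat a,j)$, the state $x_j(v)$ is added to the multiset, as with the self-loops of graph convolution [7].

The architecture *determines* a function if any two inputs with different values are separated at the output, for some number of layers and some update functions.

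**Theorem 4.** *Given $\Sigma$ and a message-passing architecture, it is undecidable whether the architecture determines the multiset of labels of the $\#$-successors of the distinguished vertex.*

*Proof.* Take a two-counter machine with an accepting and a rejecting halt state. No algorithm separates the machines that accept from those that reject, by the usual diagonal argument and [10]. Insert an increment of a third counter after each step. Then every configuration is reachable from only finitely many configurations.

Write a configuration as $qT\#$, where $T\in\alpha_1^*\alpha_2^*\alpha_3^*$ holds the counters. Consider a step along a branch $\rho$ from $(q,T)$ to $(q',T')$. Let $\eta$ be a letter that records $\rho$ and the three parities of $T$. Link consecutive distinct words in

$$qT\#,\quad \eta qT\#,\quad \eta T\#,\quad \eta T'\#,\quad \eta q'T'\#,\quad q'T'\#.$$

Each inner word determines the step, since the recorded parities distinguish $T$ from $T'$ whenever these differ. Also link $\#$ to the initial configuration $q_0\#$. Let $K$ be the component of $\#$. If the machine accepts, $K$ contains an accepting configuration. If it rejects, $K$ is finite and contains none.

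Every link has the form $\{uu',uau'\}$. Record it as $u\hat au'$, inserting a counter letter at the front of its block. These words, together with the accepting configurations, form a regular language. Take an automaton for it with one initial state and with every state on an accepting run. Its states are our units, its transitions our connections, and its initial state our output. The unhatted letters form $\Sigma$.

*The machine accepts.* Let $N_\lambda(w)$ count the walks from the distinguished vertex that spell $w$ and end at label $\lambda$. Here a step $\hat a$ either follows an $a$-edge or stays in place. For each accepted word $w$, the architecture computes $N_\lambda(w)$ in $|w|$ layers, by summing along an accepting run. Also

$$N_\lambda(u\hat au')=N_\lambda(uu')+N_\lambda(uau').$$

Following the links from an accepting configuration shows that $N_\lambda(\#)$ is determined for every $\lambda$.

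*The machine rejects.* Take as vertices the prefixes of words of $K$ and one further vertex $\infty$, with $\varepsilon$ distinguished. The unique $a$-successor of $u$ is $ua$ if that is a vertex, and $\infty$ otherwise. All edges from $\infty$ are loops. We name vertices by words that lead to them. In graph $G_e$, the label $\lambda_e(w)$ is $1$ if $w\in K$ and $|w|$ has parity $e$, and $0$ otherwise. The labels at $\#$ differ in $G_0$ and $G_1$.

Suppose $u\hat a$ leads the automaton to unit $j$. Every word $u'$ readable from $j$ has no hat and satisfies $\lambda_e(uu')=\lambda_{1-e}(uau')$. Indeed the two words are linked if $u'$ ends in $\#$, and both labels are $0$ otherwise. The state of $j$ at a vertex depends only on the labels reached by such words $u'$. So in every layer, its state at $u$ in $G_e$ equals its state at $ua$ in $G_{1-e}$. The hatted connection therefore delivers the same multiset at $u$ in both graphs.

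Now let a word $u$ without hats lead the automaton to unit $k$. Either $u$ contains no $\#$ or it is an accepting configuration, so its label is $0$ in both graphs. By induction on the layer, $x_k(u)$ is the same in both graphs for all such $u,k$. Taking $u=\varepsilon$ shows that the outputs coincide. □

## 5 Conclusion

We have asked whether the power of recursive models can be compared from their connections alone. The context language decides the comparison for sparse RCC, and for contextual transductions of sparse CRCC with both degree bounds at least five. With outdegree bound two and indegree bound at least two, no algorithm decides it for sparse CRCC. One parent step per dependency path is enough for this, even among architectures with identical context windows. Related undecidability results hold for cascades with an anticausal unit and for message passing with closed neighbourhoods.

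The architectures in the reductions are built for the purpose, so the results exclude a general method and leave room for comparisons of particular models. Two questions remain open for sparse CRCC: supersource transductions with $out\ge3$, and contextual transductions at the degree bounds covered by neither Theorem 1 nor Theorem 2.
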